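# Robustness Implies Privacy for Every Class of Densities, with Linear Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators can often be made differentially private. The standard reductions need a bound on the dimension or local volume of the model, and such bounds fail even for mixtures of two Gaussians. We show that density estimation needs no such bound. If a class of densities can be learned from $m$ samples under adversarial corruption, then it can be learned with $(\varepsilon,\delta)$-privacy from $O(m\,\varepsilon^{-1}\log\frac1\delta\,\log\log\frac1{\varepsilon\delta})$ samples, losing a constant factor in accuracy. This is optimal up to the $\log\log$ factor. Without robustness, a quadratic blow-up can be unavoidable. The same method privately learns mixtures of $k$ unrestricted Gaussians in $\mathbb R^d$, to total variation error $\alpha$, from $\tilde O(kd^2/\alpha^2+kd^2\log(1/\delta)/(\alpha\varepsilon))$ samples. This settles their private sample complexity for all $k$ and $d$, up to logarithmic factors.

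## 1 Introduction

A basic question in private statistics is how many extra samples privacy costs. The most successful general answer passes through *robustness*. One scores each hypothesis by the number of data points that must change before a robust estimator returns it, and then samples a hypothesis with low score [1, 2].

This works when the plausible hypotheses occupy a bounded volume. Many natural classes violate that condition. For example, all the distributions
$$(1-w)\,\mathcal N(0,1)+w\,\mathcal N(z,1),\qquad z\in\mathbb R,$$
lie within total variation distance $w$ of one Gaussian, yet infinitely many of them are pairwise $w/2$ apart. Gaussian mixtures have therefore resisted a tight analysis. Without privacy, $k$ components in $\mathbb R^d$ take about $kd^2$ samples [3]. The best private bound we know of is about $kd^2+k^{1.5}d^{1.75}+k^2d$ [4]. It leaves open whether $kd^2$ suffices, even in the plane.

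We remove the volume condition entirely. Let $\mathrm{ham}(S,S')$ count the positions where two datasets differ. For $C\ge1$, call a learner $A$ on $m$ samples **$(C,\alpha)$-robust** for a class $\mathcal F$ if, for every $P\in\mathcal F$, with probability at least $0.99$ over $S\sim P^m$,
$$\mathrm{TV}(A(S'),P)\le \alpha+C\,\frac{\mathrm{ham}(S,S')}{m}\qquad\text{for all }S'. \tag{1}$$
This is the usual strong contamination model. We show that (1) alone gives a private learner whose sample size is linear in $m$. All our results concern sample complexity, and we make no claim about running time.

### 1.1 A Geometric Analysis

It is enough to release $m$ private *synthetic* points from a distribution near $P$, because $A$ can then be run on them. Releasing the points one at a time and applying advanced composition costs a factor $\sqrt m$. To release them all at once, the synthetic distribution needs two properties.

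The first is global stability: changing one record should move the distribution by only $O(1/m)$ in squared Hellinger distance. Regularizing by relative entropy would give this, but it requires a reference distribution that covers the whole class. We instead fit a *mixture* of hypotheses and reward the average distance between two of its members. Both total variation and squared Hellinger distance are squared Hilbert-space distances, so this reward is strongly concave in the mean of the mixture. It uses no reference distribution.

The second is pointwise stability. A new record must not create mass where there was none, since a single synthetic point there would expose it. We fit mixtures on several blocks of data and merge them by a soft quantile at each point. The merged function changes by a controlled ratio outside a set of negligible mass.

**Takeaway from the analysis.** With both properties, a Poisson sample of about $m$ points is private. Our contributions are **i)** this sampler and the resulting reduction (Theorems 1 and 2), **ii)** lower bounds showing that the overhead is nearly optimal and that robustness cannot be dropped (Theorem 3), and **iii)** nearly optimal private learning of Gaussian mixtures (Theorem 4).

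## 2 Related Work

The connection between robustness and privacy goes back to Dwork and Lei [5]. The closest reductions are those of Hopkins et al. [1] and Asi et al. [2], whose costs depend on a volume ratio or on the parameter dimension. Private hypothesis selection [6] similarly needs a finite or locally small cover. Our bound contains none of these quantities.

Bun et al. [7] found a class that is learnable to a fixed accuracy but not privately learnable to that accuracy. Afzali et al. [8] recently showed that every learnable class is nevertheless privately learnable. Our question is when the sample size is essentially preserved. By Theorem 3(b), no reduction that assumes only learnability can preserve it.

For unrestricted Gaussian mixtures, Afzali, Ashtiani and Liaw [9] gave the first polynomial bound, about $k^2d^4$. Ashtiani, Majid and Narayanan [4] improved it to the bound quoted above, and obtained optimal bounds when $d=1$ or $d\gg k^2$.

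Several ingredients have known ancestors. Splitting into blocks is sample-and-aggregate [10], and the soft quantile generalizes the thresholding in stable histograms [11]. Private sampling was studied in [12]. Stability from strong convexity is classical [13]. Our regularizer is Rao's quadratic entropy [14], used in a way that resembles convex-analytic proofs of Kirszbraun's theorem [15]. The privacy calculation uses Rényi moments [16], and the proof of Theorem 3(b) is a tracing argument in the spirit of [17]. In Theorem 4 we control Hellinger distance by likelihood-ratio sets, following the reverse data-processing approach of [18, 19].

## 3 Algorithm

**Embedding densities.** Let $\mathcal F$ be a class of densities with respect to a $\sigma$-finite measure on a standard Borel space $\mathcal X$. Fix a countable set $\mathcal H\subseteq\mathcal F$ that is dense in total variation, and hence in Hellinger distance. We represent a distribution $P$ with density $p$ by a unit vector $e_P\in L^2(\Omega)$, and write $\rho(P,Q)=\|e_P-e_Q\|_2^2$. There are two choices.

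| Embedding | $\Omega$ | $e_P$ | $\rho(P,Q)$ |
|---|---|---|---|
| Total variation | $\mathcal X\times(0,\infty)$ | $\mathbb 1(t<p(x))$ | $2\,\mathrm{TV}(P,Q)$ |
| Hellinger | $\mathcal X$ | $\sqrt{p(x)}$ | $\int(\sqrt p-\sqrt q)^2$ |

**A diverse mixture.** A *score* is a function $s:\mathcal X^m\times\mathcal H\to[0,\infty)$. It has *sensitivity* $\sigma$ if changing one record changes each $s(S,h)$ by at most $\sigma$. For a finitely supported distribution $\lambda$ on $\mathcal H$ with rational weights, put $e_\lambda=\mathbb E_{h\sim\lambda}e_h$ and
$$J_S(\lambda)=\mathbb E_{h\sim\lambda}s(S,h)-\tfrac12\mathbb E_{h,h'\sim\lambda}\rho(h,h')=\mathbb E_{h\sim\lambda}s(S,h)+\|e_\lambda\|_2^2-1. \tag{2}$$
Let $g_S$ be the $L^2$ limit of $e_\lambda$ along a minimizing sequence for $J_S$. Lemma 1 shows that this is well defined.

**Parameters.** Suppose we want $N$ synthetic points, with $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. With $C_0$ the absolute constant from Appendix A.2, set
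$$b=\max(1,N\sigma),\qquad \iota=\frac\delta7,\qquad \kappa=\frac{\varepsilon}{C_0b+\ln(1/\iota)},\qquad \xi=\frac{\iota}{3200\,b},\qquad \zeta=\kappa\xi,$$
$$K=1+\left\lceil\kappa^{-1}\ln\bigl(2+\ln(1/\zeta)\bigr)\right\rceil .$$
Note that $\kappa\le\frac12$.

**A soft quantile.** Define $W(c)=0$ for $c\le K$, $W(K+1)=\zeta$, and
$$W(c+1)=\min\{1,\;e^{2\kappa}W(c)^{1-\kappa}\}\qquad(c>K).$$
The sequence is nondecreasing. Until it reaches $1$, each step multiplies $2-\ln W$ by $1-\kappa$. Hence $W(c)=1$ for $c\ge2K$.

> **Algorithm 1: Private synthetic sampling**
>
> 1. Split $n=3Km$ records into consecutive blocks $S_1,\dots,S_{3K}$ of size $m$.
> 2. Compute $g_i=g_{S_i}$ for each block.
> 3. For $\omega\in\Omega$, set $G(\omega)=\int_0^\infty W\bigl(\#\{i:g_i(\omega)>t\}\bigr)\,dt$.
> 4. Draw a Poisson process on $\Omega$ with intensity $100N\,G^2$.
> 5. If it has fewer than $N$ points, return $\bot$. Otherwise order the points at random and return the $\mathcal X$-coordinates of the first $N$.

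The intensity has finite mass because $G\le\max_i g_i$. Given the input, and given that the output is not $\bot$, the returned points are i.i.d. We write $Q$ for their law, which is the $\mathcal X$-marginal of $G^2/\|G\|_2^2$.

## 4 Theoretical Analysis

### 4.1 Preliminaries

**Notation.** An algorithm $M$ is *$(\varepsilon,\delta)$-private* if $\Pr[M(S)\in E]\le e^\varepsilon\Pr[M(S')\in E]+\delta$ for all events $E$ whenever $\mathrm{ham}(S,S')\le1$. A learner *has error $\alpha$* on $\mathcal F$ if, for each $P\in\mathcal F$, its output is within total variation $\alpha$ of $P$ with probability at least $2/3$.

The learners we are given are assumed to be Borel. Our scores are partial infima of Borel functions, so they are universally measurable. The minimization in (2) is over a countable set, so Algorithm 1 is universally measurable too.

**Typical blocks.** A block $S$ is *$\alpha$-typical* for $P$ if
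$$\inf_{h\in\mathcal H}s(S,h)\le\alpha\qquad\text{and}\qquad s(S,h)\ge2\rho(h,P)-\alpha\quad\text{for all }h\in\mathcal H. \tag{3}$$
Changing $t$ records of such a block leaves it $(\alpha+\sigma t)$-typical.

**Corruption.** A *$\gamma$-corrupted sample* from $P$ is an i.i.d. sample in which an adversary, after seeing it, replaces at most a $\gamma$ fraction of the records.

### 4.2 Guarantee of Privacy and Accuracy

The first lemma gives global stability. It also shows that the diversity reward costs little accuracy.

**Lemma 1.** *Let $s$ have sensitivity $\sigma$. Then $g_S$ is well defined and nonnegative, and:*

*(a) If $\mathrm{ham}(S,S')\le1$, then $\|g_S-g_{S'}\|_2^2\le2\sigma$.*

*(b) If $S$ is $\alpha$-typical for $P$, then $\|g_S-e_P\|_2^2\le2\alpha$. In the total variation embedding, also $0\le g_S\le1$ and $\|g_S-e_P\|_1\le2\alpha$.*

Part (a) holds for all datasets, typical or not. The soft quantile turns it into privacy.

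**Lemma 2.** *For every score of sensitivity $\sigma$, Algorithm 1 is $(\varepsilon,\delta)$-private.*

Together the lemmas give a private sampler in either embedding.

**Theorem 1.** *Let $s$ have sensitivity $\sigma$. Algorithm 1 is $(\varepsilon,\delta)$-private and uses*
$$n=O\!\left(m\cdot\frac{b+\log(1/\delta)}{\varepsilon}\cdot\log\log\frac{16b}{\varepsilon\delta}\right)$$
*records. Suppose $S\sim P^m$ is $\alpha$-typical for $P$ with probability at least $0.99$, and let $\alpha'=\alpha+\sigma m\gamma\le1/200$. On a $\gamma$-corrupted sample from $P$, with probability at least $0.9$, the output is not $\bot$ and $\rho(Q,P)\le48\alpha'$.*

A robust learner supplies a score of sensitivity $O(C/m)$. Taking $N=m$ gives our main result.

**Theorem 2.** *Suppose $\mathcal F$ has a $(C,\alpha)$-robust learner on $m$ samples. Then it has an $(\varepsilon,\delta)$-private learner on*
$$n=O\!\left(m\cdot\frac{C+\log(1/\delta)}{\varepsilon}\cdot\log\log\frac{16C}{\varepsilon\delta}\right)$$
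*samples with the following guarantee. For every $P\in\mathcal F$ and $\gamma\ge0$, on a $\gamma$-corrupted sample from $P$, its total variation error is at most $1000\,C(\alpha+C\gamma)$ with probability at least $0.8$.*

The proofs are in Appendix A.

### 4.3 Insights from the Analysis

**Misspecification.** A sample from any distribution within total variation $\gamma$ of $P$ can be coupled to be a $10\gamma$-corrupted sample from $P$ with probability $0.9$. The private learner is therefore also agnostic, and it does not need to know $\gamma$.

**The overhead and the assumption.** Neither can be substantially improved (see Appendix B).

**Theorem 3.** *The following classes exist on countable domains.*

*(a) For each $\alpha\le1/16000$ and integer $v\ge1$, there is a class with a $(4,\alpha)$-robust learner on $m=\Theta(v/\alpha)$ samples, for which every $(\varepsilon,\delta)$-private learner with error $4000\alpha$ needs $\Omega\bigl(\frac m\varepsilon\ln\frac{\varepsilon}{6\delta}\bigr)$ samples.*

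*(b) For each $d\ge2$, there is a class learnable to every error $\alpha$ from $O(d/\alpha)$ samples, for which every $(1,\frac1{60d})$-private learner with error $1/20$ needs more than $d^2$ samples.*

For constant $C$ and $\delta\le\varepsilon^2/36$, part (a) matches Theorem 2 up to a factor $\log\log(1/\delta)$. Part (b) rules out any subquadratic reduction from ordinary learning.

## 5 Applications

**Classes of finite Yatracos dimension.** Suppose the sets $\{p>q\}$, for $p,q\in\mathcal F$, have VC dimension $V$. The minimum distance estimator [20] has error at most twice the largest empirical deviation on these sets, plus an arbitrarily small slack. Changing $t$ records adds at most $t/m$ to that deviation. So the estimator is $(2,\alpha)$-robust with $m=O(V/\alpha^2)$, and Theorem 2 gives a private learner on
$$O\!\left(\frac{V\log(1/\delta)}{\alpha^2\varepsilon}\log\log\frac{16}{\varepsilon\delta}\right)$$
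samples. In classification, by contrast, finite VC dimension does not even imply private learnability [21].

**Mixtures of exponential families.** An $r$-dimensional exponential family consists of densities proportional to $\exp\langle\theta,T(x)\rangle$, for a fixed measurable $T:\mathcal X\to\mathbb R^r$. Here the Hellinger embedding improves the privacy term from $1/(\alpha^2\varepsilon)$ to $1/(\alpha\varepsilon)$ (see Appendix C).

**Theorem 4.** *Mixtures of $k$ members of an $r$-dimensional exponential family have an $(\varepsilon,\delta)$-private learner with error $\alpha$ that uses*
$$\tilde O\!\left(\frac{kr}{\alpha^2}+\frac{kr\log(1/\delta)}{\alpha\varepsilon}\right)$$
*samples. Here $\tilde O$ hides powers of $\log(kr/\alpha)$ and one factor $\log\log\frac{16}{\varepsilon\delta}$. No bounds on the parameters or weights, and no separation, are assumed.*

Nonsingular Gaussians on $\mathbb R^d$ have $r=d(d+3)/2$. For polynomially small $\delta$, the lower bound of [4] is
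$$\tilde\Omega\!\left(\frac{kd^2}{\alpha^2}+\frac{kd^2+k\log(1/\delta)}{\alpha\varepsilon}\right).$$
Theorem 4 matches it in $k$, $d$, $\alpha$ and $\varepsilon$ simultaneously, up to logarithmic factors, one of which is $\log(1/\delta)$.

## 6 Conclusion

For density estimation, robustness to adversarial corruption gives approximate differential privacy at a linear cost in samples, whatever the geometry of the class. Two questions remain. One is the optimal overhead when the given learner tolerates only i.i.d. misspecification. The other is whether, for Gaussian mixtures, $\log(1/\delta)$ can multiply $k$ rather than $kd^2$.

---

# Supplementary Document

## A Theoretical Analysis Details

### A.1 Proof of Lemma 1

By (2) and the parallelogram law,
$$J_S\!\left(\tfrac{\lambda+\lambda'}2\right)=\tfrac12J_S(\lambda)+\tfrac12J_S(\lambda')-\tfrac14\|e_\lambda-e_{\lambda'}\|_2^2. \tag{4}$$
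We have $J_S\ge-1$. If $\lambda$ and $\lambda'$ are both within $\theta$ of the infimum, then (4) gives $\|e_\lambda-e_{\lambda'}\|_2^2\le4\theta$. So all minimizing sequences give the same limit $g_S$, and it is nonnegative.

(a) Let $\lambda$ be $\theta$-optimal for $S$, and let $\lambda'$ be $\theta$-optimal for $S'$. By (4), both $J_S(\lambda')-J_S(\lambda)$ and $J_{S'}(\lambda)-J_{S'}(\lambda')$ are at least $\frac12\|e_\lambda-e_{\lambda'}\|_2^2-2\theta$. Their sum is at most $2\sigma$, because $|J_S-J_{S'}|\le\sigma$. Let $\theta\to0$.

(b) Point masses show that $\inf J_S\le\alpha$. The diversity term is a variance, so
$$\tfrac12\mathbb E\rho(h,h')=\mathbb E\|e_h-e_\lambda\|_2^2\le\mathbb E\rho(h,P).$$
With (3), this gives $J_S(\lambda)\ge\mathbb E\rho(h,P)-\alpha$. Hence $\limsup\mathbb E\rho(h,P)\le2\alpha$ along a minimizing sequence, and Jensen's inequality gives the $L^2$ bound.

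In the total variation embedding, $e_h$ and $e_P$ are indicators. Thus $0\le e_\lambda\le1$ and $\|e_\lambda-e_P\|_1\le\mathbb E\rho(h,P)$. Pass to an almost everywhere convergent subsequence and apply Fatou's lemma. ∎

### A.2 Proof of Lemma 2

Step 5 is post-processing, so it suffices to treat the Poisson process. Neighboring inputs change one block, say $g_1$ to $g_1'$, and hence change $G$ to $G'$. Put
$$u=|g_1-g_1'|,\qquad G_-=\min(G,G'),\qquad G_+=\max(G,G').$$
Lemma 1 gives $N\int u^2\le2b$. Where $u=0$ we have $G=G'$.

**A pointwise bound.** Let $\phi(v)=e^{2\kappa}v^{1-\kappa}-v$. This function is concave. It is nondecreasing on $[0,1]$ because $(1-\kappa)e^{2\kappa}\ge1$. The definition of $W$ gives $W(c+1)-W(c)\le\phi(W(c))+\zeta$ for every $c$.

Fix a point with $u>0$. Let $a=\min(g_1,g_1')$ and $c(t)=\#\{i\ne1:g_i>t\}$. Then
$$G_+-G_-=\int_a^{a+u}\bigl[W(c(t)+1)-W(c(t))\bigr]dt,\qquad \int_a^{a+u}W(c(t))\,dt\le\min(u,G_-).$$
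Jensen's inequality yields
$$G_+-G_-\le u\,\phi\bigl(\min(1,G_-/u)\bigr)+\zeta u. \tag{5}$$
We split $\{u>0\}$ into three regions.

- On $B=\{G_-<\xi u\}$, (5) gives $G_+\le e^{2\kappa}\xi^{1-\kappa}u+\zeta u\le4\sqrt\xi\,u$.
- On $R_1=\{\xi u\le G_-<u\}$, it gives $G_+/G_-\le(e^2u/G_-)^\kappa+\kappa\le F^\kappa$, where $F=e^3u/G_-$.
- On $R_2=\{G_-\ge u\}$, it gives $G_+/G_-\le1+(e^{2\kappa}-1+\zeta)u/G_-\le1+5\kappa u/G_-$.

Under either input, the expected number of Poisson points in $B$ is at most $100N\cdot16\xi\int u^2\le\iota$.

**A moment bound.** Let $\Pi,\Pi'$ be the laws of the two processes restricted to $\Omega\setminus B$. Their intensities are mutually absolutely continuous. Put $y=2\ln(G/G')$, with $y=0$ where $G=G'$. The exponential formula for Poisson processes gives
$$\ln\mathbb E_{\Pi'}\!\left(\frac{d\Pi}{d\Pi'}\right)^{1/\kappa}
=100N\!\int_{\Omega\setminus B}\! G'^2\left(e^{y/\kappa}-1-\frac{e^y-1}{\kappa}\right)
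\le100N\!\int_{\Omega\setminus B}\! G'^2\left(e^{y/\kappa}-1-\frac y\kappa\right).$$
The last integrand is at most an absolute constant times $u^2$, as the following cases show.

- On $R_1$ with $y>0$, it is at most $G_-^2F^2=e^6u^2$.
- On $R_1$ with $y<0$, it is at most $G_+^2|y|/\kappa\le G_-^2F\cdot2\ln F\le2e^6u^2$.
- On $R_2$, we have $|y|/\kappa\le10u/G_-\le10$ and $G'\le3.5\,G_-$. Use $e^z-1-z\le e^{10}z^2$ for $|z|\le10$.

The logarithmic moment is therefore at most $C_0b$ for an absolute constant $C_0$.

**Privacy.** For any event $E$, Hölder's inequality and the choice of $\kappa$ give
$$\Pi(E)\le e^{\kappa C_0b}\,\Pi'(E)^{1-\kappa}\le e^{\kappa C_0b}\iota^{-\kappa}\bigl(\Pi'(E)+\iota\bigr)=e^\varepsilon\bigl(\Pi'(E)+\iota\bigr).$$
Each full process equals its restriction except with probability at most $\iota$. The additive privacy loss is thus at most $(1+2e^\varepsilon)\iota\le\delta$. ∎

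### A.3 Proof of Theorem 1

Privacy is Lemma 2, and the sample size follows from the definition of $K$.

Call a block *good* if it was $\alpha$-typical before corruption. By Markov's inequality, with probability at least $0.94$ at most $K/2$ blocks are not good. Assume this holds. If good block $i$ has $t_i$ corrupted records, Lemma 1 gives $\|g_i-e_P\|_2^2\le2(\alpha+\sigma t_i)$. These bounds sum to at most $6K\alpha'$.

At each point, $G$ lies between the $2K$-th and the $(K+1)$-th largest of the $g_i$. So at least $K+1$ of the $g_i$ are at least $G$, and at least $K+1$ are at most $G$. Whichever side of $G$ the value $e_P$ lies on, at least $K/2$ good blocks satisfy $|g_i-e_P|\ge|G-e_P|$. Therefore
$$|G-e_P|^j\le\frac2K\sum_{i\text{ good}}|g_i-e_P|^j\qquad(j=1,2). \tag{6}$$
Integrating with $j=2$ gives $\|G-e_P\|_2^2\le12\alpha'$. In particular $\|G\|_2^2\ge\frac12$. The Poisson count then has mean at least $50N$, so Chebyshev's inequality bounds the probability of $\bot$ by $0.03$.

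In any norm, normalizing a vector at most doubles its distance to a unit vector. In the Hellinger embedding this gives $\rho(Q,P)\le48\alpha'$.

In the total variation embedding, (6) with $j=1$ gives $\|G-e_P\|_1\le12\alpha'$. Since $0\le G\le1$ and $e_P\in\{0,1\}$, we get $\|G^2-e_P\|_1\le24\alpha'$. Normalizing and taking $\mathcal X$-marginals gives $\|q-p\|_1\le48\alpha'$. ∎

### A.4 Proof of Theorem 2

Use the total variation embedding with the score
$$s(S,h)=4\inf_{S'\in\mathcal X^m}\left[\mathrm{TV}(A(S'),h)+C\,\frac{\mathrm{ham}(S,S')}m\right].$$
Its sensitivity is $\sigma=4C/m$. Suppose $S$ satisfies (1). The triangle inequality gives $s(S,h)\ge4\,\mathrm{TV}(h,P)-4\alpha$. Taking $S'=S$ and $h\to P$ gives $\inf_hs(S,h)\le4\alpha$. So $S$ is $4\alpha$-typical.

Run Algorithm 1 with $N=m$, so that $b=4C$. Apply $A$ to its output $Z$, and return an arbitrary fixed distribution on $\bot$. This is private by post-processing.

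We may assume $4(\alpha+C\gamma)\le1/200$, since otherwise the claimed error exceeds $1$. By Theorem 1, with probability at least $0.9$ we obtain $Z\sim Q^m$ with $\mathrm{TV}(Q,P)\le96(\alpha+C\gamma)$.

Conditionally on this, couple $Z$ coordinatewise and optimally with $Y\sim P^m$. With probability at least $0.89$, the sample $Y$ satisfies (1) and $\mathrm{ham}(Y,Z)\le10m\,\mathrm{TV}(Q,P)$. In that case
$$\mathrm{TV}(A(Z),P)\le\alpha+960\,C(\alpha+C\gamma).$$
Finally, $0.9\cdot0.89>0.8$. ∎

## B Proof of Theorem 3

### B.1 Part (a)

Let $w=16000\alpha$. For $\theta\in\mathbb N^v$, let $P_\theta$ put mass $w/v$ on each pair $(i,\theta_i)$ and the remaining mass on a dummy point.

**Robust learning.** Let $m=\lceil400v/\alpha\rceil$ and $\beta=mw/v$. Estimate $\theta_i$ by the most frequent label seen with index $i$.

By Chebyshev's inequality, an index appears fewer than $\beta/2$ times with probability at most $4/\beta$. By Markov's inequality, with probability at least $0.99$ there are at most $400v/\beta$ such indices. Causing an error at any other index takes at least $\beta/2$ insertions and deletions at that index. So $t$ replacements cause at most $4t/\beta$ such errors. The total variation error is at most $400w/\beta+4t/m\le\alpha+4t/m$.

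**Private learning.** Draw $\theta$ uniformly from $[M]^v$. Consider a private learner on $n$ samples with error $w/4$. Let $E_i$ be the event that its output puts mass at least $w/(2v)$ on $(i,\theta_i)$. Success forces $E_i$ for at least half of the indices, so some $i$ has $\Pr[E_i]\ge1/3$.

Replace all copies of $(i,\theta_i)$ in the input by the dummy point. The output is then independent of $\theta_i$, so $E_i$ has probability at most $2v/(wM)$. With probability at least $5/6$, at most $t=6nw/v$ records were replaced. Group privacy gives
$$\frac13\le\frac16+e^{t\varepsilon}\left(\frac{2v}{wM}+\frac\delta\varepsilon\right).$$
Letting $M\to\infty$ yields $n\ge\frac{v}{6w\varepsilon}\ln\frac{\varepsilon}{6\delta}$. ∎

### B.2 Part (b)

Let $x$ be a binary matrix with rows $x_1,\dots,x_d$ and any number $L$ of columns. Let $\theta\in\{0,1\}^L$ be the coordinatewise OR of its rows. Call $x$ *admissible* if, for every $I\subseteq[d]$, the OR of the rows in $I$ differs from $\theta$ in at most $2^{-|I|}L$ places.

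The distribution $P_x$ puts mass $1/d^2$ on each record $(\mathrm{row},L,i,x_i)$ and mass $(1-1/d)/L$ on each record $(\mathrm{col},L,j,\theta_j)$. The class consists of all $P_x$ with $x$ admissible.

**Ordinary learning.** Take $td$ samples, and let $I$ be the set of rows observed. Give those rows their true mass, estimate $\theta$ by their OR, and put the leftover mass anywhere. The error is at most
$$\frac{d-|I|}{d^2}+2^{-|I|}\,\mathbb 1(I\ne[d]).$$
The first term has mean at most $e^{-t/d}/d\le1/t$.

For the second term, each row is observed with probability at least $\frac12\min(t/d,1)$. These events are negatively associated, so $\mathbb E\,2^{-|I|}\le e^{-\min(t,d)/4}$. This is $O(1/t)$ when $t\le d^2$. When $t>d^2$, use $\Pr[I\ne[d]]\le de^{-t/d}=O(1/t)$. By Markov's inequality, $t=O(1/\alpha)$ suffices.

**Private learning.** Fix a $(1,\delta)$-private learner on $n\le d^2$ samples, with $\delta=1/(60d)$. Below, $o(1)$ refers to $L\to\infty$ with $d$ fixed.

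Draw the columns of $x$ independently from the law $\nu$ that gives the zero vector with probability $\frac12$ and a uniform vector otherwise. A column is nonzero but vanishes on $I$ with probability at most $2^{-|I|-1}$. So $x$ is admissible with probability $1-o(1)$.

Let $\hat\theta_j$ be the label that the learner's output favors at column $j$. If a fraction $\tau$ of these labels is wrong, the total variation error is at least $\tau/4$.

Condition on the row or column index of every record, and on the at most $n$ columns that were sampled. Let $n_i$ be the number of copies of row $i$. For $y\in\{0,1\}^d$, let $f(y)$ be the average of $\hat\theta_j$ over the unsampled columns that equal $y$.

Fix $i$. Redraw row $i$ on the unsampled columns from its conditional law given the other rows. This changes at most $n_i$ records. Define $f'$ in the same way as $f$, using the learner's output on the new dataset and the *original* matrix.

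Given the other rows, the new output is independent of the original row $i$. Take $y,y'$ that differ only at coordinate $i$. With probability $1-o(1)$, there are $\Theta(L)$ unsampled columns that agree with $y$ away from $i$. On those columns, the original entries of row $i$ are i.i.d. nondegenerate bits. Chebyshev's inequality gives $|f'(y)-f'(y')|\le L^{-1/3}$ for all such pairs, with probability $1-o(1)$.

By group privacy, the same statement holds for $f$ except with probability $e^{n_i}\delta+o(1)$. Also $\mathbb E\,e^{n_i}\le e^{e-1}<6$. Take a union bound over $i$. With probability at least $0.9-o(1)$, all the values $f(y)$ are within $dL^{-1/3}$ of one another, and then
$$\tau=\nu(0)f(0)+(1-\nu(0))(1-f(0))+o(1)\ge\tfrac38-o(1).$$
For large $L$, some admissible $x$ therefore makes the error exceed $1/20$ with probability greater than $1/3$. ∎

## C Proof of Theorem 4

Let $\mathcal F$ be the mixture class, and use the Hellinger embedding. We first find a private estimate with $\rho=O(\alpha)$. It serves as a reference distribution, which reduces the rest of the problem to a finite selection. Fix $\eta\in(0,1/8]$, to be chosen at the end.

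We use two published results.

- **Relative deviations** (Vapnik and Chervonenkis; see [22, Theorem 5.1]). Let $\mathcal A$ be a countable set system with growth function $\Gamma$, and let $\hat P_S$ be the empirical law of $S\sim P^m$. With probability at least $1-8\Gamma(2m)e^{-m\eta/4}$, every $A\in\mathcal A$ satisfies $|P(A)-\hat P_S(A)|\le\sqrt{\eta\max(P(A),\hat P_S(A))}$.
- **Private selection** [6]. Suppose one of $M$ given distributions is within total variation $\beta$ of $P$. An $(\varepsilon,0)$-private algorithm finds one within $4\beta$, with probability at least $0.9$, from $O(\log M/\beta^2+\log M/(\beta\varepsilon))$ samples.

### C.1 Quantized likelihood ratios

**Lemma 3.** *There are functions $\varphi_{P,Q}:\mathcal X\to[0,1]$, for $P,Q\in\mathcal F$, with $|\varphi_{P,Q}-p/(p+q)|\le\eta$. On any $n$ points, they have at most $(2nk/\eta)^{O(kr)}$ distinct restrictions.*

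*Proof.* Write $p=\sum_{j\le k}e^{\ell_j}$ and $q=\sum_{k<j\le2k}e^{\ell_j}$, where each $\ell_j$ is affine in $T(x)$. Zero weights can be avoided by splitting a component. Let $D=\lceil k/\eta\rceil$, and round $e^{\ell_j-\max_i\ell_i}$ down to a multiple $a_j$ of $1/D$. Set
$$\varphi_{P,Q}=\frac{\sum_{j\le k}a_j}{\sum_{j\le2k}a_j}.$$
The denominator is at least $1$, and rounding removes at most $k/D$ from each group of $k$ terms. So the error is at most $\eta$.

On $n$ points, all the values are determined by the inequalities $\ell_j(x)-\ell_i(x)\ge\ln(c/D)$ with $c\in[D]$. These are at most $4k^2Dn$ linear inequalities in $2k(r+1)$ real coefficients. They have at most $(4k^2Dn+1)^{2k(r+1)}$ truth patterns. ∎

Let $\mathcal T$ be the set of powers of two in $[\eta,1/8]$. Let $\mathcal A$ consist of the sets $\{\varphi_{P,Q}>\frac12+2t\}$ with $P,Q\in\mathcal H$ and $t\in\mathcal T$. Define the pseudometric
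$$d_{\mathcal A}(P,Q)=\sup_{A\in\mathcal A}\left|\sqrt{P(A)}-\sqrt{Q(A)}\right|.$$
The triangle inequality in $L^2(A)$ gives $d_{\mathcal A}^2\le\rho$. On $\mathcal F$ there is a converse.

**Lemma 4.** *Let $\Lambda=1152\log_2(1/\eta)$. For all $P,Q\in\mathcal F$, we have $\rho(P,Q)\le\Lambda\,(d_{\mathcal A}(P,Q)^2+\eta^2)$.*

*Proof.* By continuity we may take $P,Q\in\mathcal H$. Put $z=p/(p+q)-\frac12$ and $A_t=\{\varphi_{P,Q}>\frac12+2t\}$. Then
$$\{z>3t\}\subseteq A_t\subseteq\{z>t\}.$$
On $A_t$ we have $q\le(1-2t)p$. Hence $t^2P(A_t)\le d_{\mathcal A}(P,Q)^2$.

Where $z>0$, we have $(\sqrt p-\sqrt q)^2\le16z^2p$. Each such point has $z\le6\eta$, or has $3t<z\le6t$ for some $t\in\mathcal T$. Therefore
$$\int_{p>q}(\sqrt p-\sqrt q)^2\le576\Bigl(\eta^2+\sum_{t\in\mathcal T}t^2P(A_t)\Bigr).$$
Add the symmetric bound and use $|\mathcal T|\le\log_2(1/\eta)$. ∎

### C.2 A private reference distribution

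By Lemma 3 and the relative deviation bound, there is $m=O\bigl(\frac{kr}\eta\log\frac{kr}\eta\bigr)$ such that, for *every* distribution $P$,
$$\Pr_{S\sim P^m}\left[d_{\mathcal A}(P,\hat P_S)^2\le\eta\right]\ge0.99. \tag{7}$$
Use the score
$$s(S,h)=6\Lambda\inf_{S'\in\mathcal X^m}\left[d_{\mathcal A}(h,\hat P_{S'})^2+\frac{\mathrm{ham}(S,S')}m\right],$$
which has sensitivity $6\Lambda/m$.

Let $P\in\mathcal F$, and suppose the event in (7) holds. Then $\inf_hs(S,h)\le6\Lambda\eta$. Also $d_{\mathcal A}(\hat P_S,\hat P_{S'})^2\le\mathrm{ham}(S,S')/m$, so the triangle inequality gives
$$d_{\mathcal A}(h,P)^2\le3\left(\frac{s(S,h)}{6\Lambda}+\eta\right).$$
Lemma 4 now yields $2\rho(h,P)\le s(S,h)+8\Lambda\eta$. Thus $S$ is $8\Lambda\eta$-typical.

Assume $8\Lambda\eta\le1/200$, and apply Theorem 1 with $N=m$, so that $b=6\Lambda$. This uses $\tilde O(kr\log(1/\delta)/(\eta\varepsilon))$ records. With probability at least $0.9$ it returns $Z\sim Q^m$ with $\rho(Q,P)\le384\Lambda\eta$.

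Choose $P_0\in\mathcal H$ to minimize $d_{\mathcal A}(\cdot,\hat P_Z)$ to within $\sqrt\eta$. On $\bot$, choose it arbitrarily. Applying (7) to $Q$, with conditional probability at least $0.99$ we have
$$d_{\mathcal A}(P_0,P)\le2\,d_{\mathcal A}(P,\hat P_Z)+\sqrt\eta\le2\sqrt{\rho(Q,P)}+3\sqrt\eta .$$
By Lemma 4, $\rho(P_0,P)\le a$, where $a=C_1\Lambda^2\eta$ for an absolute constant $C_1\ge1$.

### C.3 Selection from a finite cover

Let $\mathcal B=\{h\in\mathcal H:\rho(h,P_0)\le2a\}$. The inequality $(h-2p_0)_+\le2(\sqrt h-\sqrt{p_0})^2$ shows that $2p_0$ dominates each $h\in\mathcal B$ pointwise, apart from mass at most $4a$. This is a Hellinger analogue of the covering lemma in [23, Lemma 1].

Let $\psi(v)=\min(v/(1-v),2)$, which is $9$-Lipschitz on $[0,1]$, and put $f_h=\psi(\varphi_{h,P_0})$. Since $p_0\,\psi(h/(h+p_0))=\min(h,2p_0)$, we get
$$\|h-f_hp_0\|_1\le4a+9\eta\le13a.$$
If $h,h'\in\mathcal B$ have $\mathrm{TV}(h,h')>14a$, it follows that $\int|f_h-f_{h'}|\,p_0>2a$. Since $0\le f_h,f_{h'}\le2$, this gives $P_0(f_h\ne f_{h'})>a$.

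Take any $M\ge2$ members of $\mathcal B$ that are pairwise more than $14a$ apart. By a union bound, $n_0=\lceil2\ln M/a\rceil$ independent points from $P_0$ distinguish all their functions $f_h$ with positive probability. Lemma 3 gives $M\le(2n_0k/\eta)^{O(kr)}$, and hence
$$\ln M=O\bigl(kr\log(kr/\eta)\bigr).$$

A greedy maximal packing is therefore a $14a$-cover of $\mathcal B$ of this size, and it depends on the data only through $P_0$. When $\rho(P_0,P)\le a$, the target $P$ lies in the closure of $\mathcal B$. Private selection on fresh records then returns a mixture within total variation $56a$ of $P$, using $\tilde O(kr/a^2+kr/(a\varepsilon))$ records.

The two stages use disjoint records, so together they are $(\varepsilon,\delta)$-private. They succeed with probability at least $0.9\cdot0.99\cdot0.9>2/3$. Finally, take $\eta=c\,\alpha/\log^2(2/\alpha)$ for a small absolute constant $c$. Then $56a\le\alpha$ and $8\Lambda\eta\le1/200$, and the total sample size is as stated. ∎
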